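# When does a heavy-tailed norm force a heavy-tailed amplitude? Exceptional extreme value indices of the scaled Brownian bridge

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=\mathcal RZ$, where $Z$ is a standard Brownian bridge and $\mathcal R$ is an independent positive random variable. If $\mathcal R$ is heavy-tailed, then so is every $L^p$-norm of $Y$. We ask for which extreme value indices $\gamma$ the converse can fail, and call these indices exceptional. For the supremum norm no $\gamma<1$ is exceptional, and the exceptional set equals $\{1,2\}$ if and only if the Riemann hypothesis holds. For every finite $p\ge1$ we prove, unconditionally, that the accumulation points of the exceptional set in $(0,2]$ form exactly an interval $[\gamma_*,2]$, where $\gamma_*\in[2/3,3/4]$ does not depend on $p$. For the maximum over $m$ equidistant points, with $m$ large, the exceptional indices are dense above a threshold of order $m^{-2}$, and this order is sharp. As a consequence, the Hill estimator computed on a fixed grid can be asymptotically normal although the true supremum is not regularly varying.

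**Keywords:** Regular variation, Breiman's lemma, Hill estimator, Brownian bridge, Mellin transform, Hurwitz zeta function

**AMS subject classification:** 60G70, 62G32, 60J65, 11M35

## 1. Introduction

The size of a random function is usually summarised by a norm, and in practice the norm is computed on a grid. Pere, Avelin, Garino, Ilmonen and Viitasaari [18] assume that the true norm is heavy-tailed and give conditions under which the Hill estimator is unaffected by the discretisation. Their main example is $Y(t)=\mathcal RZ(t)$, with a heavy-tailed amplitude $\mathcal R$ and an independent process $Z$ with lighter tails. By Breiman's lemma [5], all the norms $\|Y\|_p$ then have the extreme value index of $\mathcal R$ [18, Theorem 3].

A data analyst meets these quantities in the opposite order. What can be examined is one norm, or one discretised norm. In this article we ask whether a heavy tail of that single quantity forces a heavy tail of $\mathcal R$, and hence of all the other norms. We take $Z$ to be the Brownian bridge. The set of indices $\gamma$ for which the implication can fail turns out to depend strongly on the norm.

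- For the supremum norm it consists of $1$ and the reciprocals of the real parts of the nontrivial zeros of the Riemann zeta function.
- For $1\le p<\infty$ it is dense in $[\gamma_*,2]$ and has no accumulation point in $(0,\gamma_*)$. The threshold $\gamma_*<1$ is the same for all finite $p$.
- For the maximum over $m$ grid points it is dense in $[C/m^2,\infty)$ when $m$ is large, and it has no accumulation point in $(0,1/m^2)$. Thus the range of failure grows as the grid is refined, although in the limit there is no failure for $\gamma<1$.

The closest earlier work is by Jacobsen, Mikosch, Rosiński and Samorodnitsky [11], who reduced the converse of Breiman's lemma to the zeros of a Mellin transform. For the supremum of the bridge this transform is classical, see Biane, Pitman and Yor [3], and the first statement above is a short consequence of these two sources. Our main work concerns the other two cases, where we know of no earlier results on the zeros. For finite $p$ we express the transform through a spectral zeta function of $-d^2/dx^2+|x|^p$. We then show that, far from the real axis and in the range we need, it behaves like a Hurwitz zeta function that does not depend on $p$. For related spectral zeta functions and the complex WKB method, see [2, 20]. Zeros of Hurwitz zeta functions go back to Davenport and Heilbronn [6], thresholds similar to $\gamma_*$ are computed in [4], and zeros of the spectral zeta functions of spheres are obtained in [15]. For extremes of discretely sampled processes, see also [8].

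Section 2 introduces exceptional indices and their effect on the Hill estimator. Section 3 states the results for the Brownian bridge. The proofs are in the appendices.

## 2. General framework

Throughout, we write $s=\alpha+i\theta$ with $\alpha,\theta$ real. The letter $W$ denotes a positive random variable with finite moments of all positive orders, and
$$M_W(s)=\mathbb E\,W^s,\qquad \alpha>0,$$
is its Mellin transform.

**Definition 1** (Heavy-tailed random variable). *We write $X\in RV_\gamma$, $\gamma>0$, if $\mathbb P(X>x)$ is regularly varying with index $-1/\gamma$. We call $X$ heavy-tailed if this holds for some $\gamma>0$.*

**Definition 2** (Exceptional index). *An index $\gamma>0$ is exceptional for $W$ if there is a positive random variable $\mathcal R$, independent of $W$, with $\mathcal RW\in RV_\gamma$ and $\mathcal R\notin RV_\gamma$. The set of exceptional indices is denoted by $\mathcal E(W)$.*

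The following criterion is [11, Theorem 2.3 and Remark 2.4].

**Proposition 1.** *We have $\gamma\in\mathcal E(W)$ if and only if $M_W(1/\gamma+i\theta)=0$ for some $\theta\in\mathbb R$.*

Fix $\eta\in(0,1)$ and let $k=\lfloor n^\eta\rfloor$. The Hill estimator based on $n$ i.i.d. copies of $X$ is
$$\hat\gamma_n(X)=\frac1k\sum_{i=0}^{k-1}\log\frac{X_{n-i,n}}{X_{n-k,n}}.$$
The next lemma describes how it reacts to the log-periodic laws used in [11].

**Lemma 1.** *Let $\alpha=1/\gamma>0$ and $\theta\ne0$. Let $\mathcal R$ be independent of $W$, with density proportional to $x^{-\alpha-1}(1+\cos(\theta\log x))$ on $[1,\infty)$.*

1. *If $M_W(\alpha+i\theta)=0$, then $\mathcal RW\in RV_\gamma$ and $\sqrt k\,(\hat\gamma_n(\mathcal RW)-\gamma)\xrightarrow{d}N(0,\gamma^2)$.*
2. *If $M_W(\alpha+i\theta)\ne0$, then $\mathcal RW$ is not heavy-tailed, and $\hat\gamma_n(\mathcal RW)$ does not converge in probability to any positive constant.*

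**Remark 1.** The set $\mathcal E(W)$ is at most countable, because $M_W$ is holomorphic. The oscillation in Part 2 has relative size $\alpha|M_W(s)|/(|s|M_W(\alpha))$, which can be very small. Our results concern the exact property of regular variation and make no claim about moderate sample sizes.

## 3. Exceptional indices of $L^p$-norms

Let $Z$ be a standard Brownian bridge on $[0,1]$ and let $Y=\mathcal RZ$, with $\mathcal R>0$ independent of $Z$. For $m\ge2$ put
$$\|y\|_{\infty,m}=\max_{0\le j<m}|y(j/m)|.$$
We write $\mathcal E_p=\mathcal E(\|Z\|_p)$ and $\mathcal E_{\infty,m}=\mathcal E(\|Z\|_{\infty,m})$. The corresponding Mellin transforms are $M_p$ and $M_{\infty,m}$.

**Theorem 1.** *We have*
$$\mathcal E_\infty=\{1\}\cup\{1/\operatorname{Re}\rho:\ \zeta(\rho)=0,\ 0<\operatorname{Re}\rho<1\}.$$
*In particular, $\{1,2\}\subset\mathcal E_\infty\subset[1,\infty)$, and $\mathcal E_\infty=\{1,2\}$ if and only if the Riemann hypothesis holds.*

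For finite $p$ the relevant function is the entire continuation of
$$D(s)=\sum_{k=1}^\infty\frac{i^{k-1}}{k^s}=L(s,\chi_4)+i\,2^{-s}(1-2^{1-s})\zeta(s),\tag{1}$$
where $\chi_4$ is the nontrivial character modulo $4$. Define
$$\alpha_*=\sup\{\operatorname{Re}s:\ D(s)=0\},\qquad\gamma_*=1/\alpha_*.$$

**Theorem 2.** *We have $2/3\le\gamma_*\le3/4$. For every $p\in[1,\infty)$:*

1. *$\mathcal E_p$ is dense in $[\gamma_*,2]$;*
2. *$\mathcal E_p$ has only finitely many points in each compact subset of $(0,\gamma_*)$.*

**Remark 2.** The reason for the difference between Theorems 1 and 2 is arithmetic. For $p=\infty$ the transform contains $\sum(-1)^{k-1}k^{-s}$, which has an Euler product. For every finite $p$ the signs are asymptotically replaced by the phases $i^{k-1}$, which are not multiplicative. This is the content of Lemma 4 below.

We turn next to the discretised maximum.

**Theorem 3.** *There are absolute constants $C$ and $m_0$ such that:*

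1. *for $m\ge m_0$, the set $\mathcal E_{\infty,m}$ is dense in $[C/m^2,\infty)$;*
2. *for $m\ge2$, it has only finitely many points in each compact subset of $(0,1/m^2)$.*

The three theorems have the following statistical consequences.

**Corollary 1.**

1. *If $\gamma<1$ and $\|Y\|_\infty\in RV_\gamma$, then $\mathcal R$, all $\|Y\|_p$ and all $\|Y\|_{\infty,m}$ belong to $RV_\gamma$.*
2. *The Riemann hypothesis is equivalent to the following statement: for all $\gamma\notin\{1,2\}$ and all $\mathcal R$, if $\|Y\|_\infty\in RV_\gamma$, then $\|Y\|_{\infty,m}\in RV_\gamma$ for every $m\ge2$.*
3. *Let $p\in[1,\infty)$. For a dense set of $\gamma\in[\gamma_*,1)$ there is an $\mathcal R$ such that*
$$\sqrt k\,(\hat\gamma_n(\|Y\|_p)-\gamma)\xrightarrow{d}N(0,\gamma^2),$$
*while $\|Y\|_\infty$ is not heavy-tailed and $\hat\gamma_n(\|Y\|_\infty)$ has no positive constant limit in probability.*
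4. *For each fixed $m\ge m_0$, Part 3 also holds with $\|Y\|_{\infty,m}$ in place of $\|Y\|_p$ and $[C/m^2,1)$ in place of $[\gamma_*,1)$.*

**Remark 3.** Part 4 is consistent with [18], where the true norm is assumed to be heavy-tailed and $m\to\infty$. It shows that this assumption cannot in general be inferred from the discretised norm on a given grid, however fine. We do not determine $\mathcal E_p\cap(2,\infty)$ for finite $p$, and we do not exclude isolated exceptional indices below the thresholds in Theorems 2 and 3.

# Appendices

## A. Proofs of Section 2

*Proof of Lemma 1.* For $x\ge1$ we have $\mathbb P(\mathcal R>x)=c\,(x^{-\alpha}/\alpha+\operatorname{Re}(x^{-s}/s))$. Condition on $W$. Since $W$ has all positive moments, the event $\{W>x\}$ is negligible, and for every $N$,
$$\mathbb P(\mathcal RW>x)=c\,x^{-\alpha}\left(\frac{M_W(\alpha)}{\alpha}+\operatorname{Re}\frac{x^{-i\theta}M_W(s)}{s}\right)+O(x^{-N}).$$

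If $M_W(s)=0$, the tail quantile function of $\mathcal RW$ is $c't^\gamma(1+O(t^{-N}))$ for every $N$. Under the quantile transformation, $\hat\gamma_n$ therefore differs from the Hill estimator of an exact Pareto sample by $O_{\mathbb P}((k/n)^N)$, which is $o_{\mathbb P}(k^{-1/2})$ for large $N$. The Pareto estimator is distributed as a mean of $k$ independent exponential variables with mean $\gamma$. This gives Part 1.

If $M_W(s)\neq0$, the bracket is a positive, nonconstant, periodic function of $\log x$, so the tail is not regularly varying. Mason's converse [13], in the form [7, Theorem 3.2.4], states that if $\hat\gamma_n$ converges in probability to a positive constant along an intermediate sequence with $k_{n+1}/k_n\to1$, then the tail is regularly varying. This gives Part 2. □

## B. Proofs of Section 3

*Proof of Theorem 1.* Kolmogorov's formula $\mathbb P(\|Z\|_\infty>x)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2}$ gives, first for $\alpha>1$ and then by continuation,
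$$M_\infty(s)=2^{1-s/2}\,\Gamma(1+s/2)\,(1-2^{1-s})\,\zeta(s),$$
see [3]. The zeros with $\alpha>0$ are the points $1+2\pi ij/\log2$ with $j\in\mathbb Z\setminus\{0\}$, and the nontrivial zeros of $\zeta$. Some of the latter lie on the critical line. Now apply Proposition 1. □

The other two theorems use a classical argument of Bohr. From now on, $\omega$ denotes a completely multiplicative function on the positive integers with $|\omega|=1$.

**Lemma 2.** *Let $\beta\ne0$ be real, and let $F(s)=\sum_kc_kk^{\beta s}\not\equiv0$ converge absolutely in an open vertical strip. Put $F_\omega(s)=\sum_kc_k\omega(k)k^{\beta s}$. Let $G$ be holomorphic in the part $\theta>1$ of the strip, and suppose that $G-F\to0$ as $\theta\to\infty$, locally uniformly in $\alpha$.*

1. *If $F_\omega(\alpha_0)=0$ for some $\omega$, then $G$ has zeros with real parts arbitrarily close to $\alpha_0$.*
2. *If $F_\omega(\alpha)\neq0$ for all $\omega$ and all $\alpha$ in a compact interval, then $G$ has no zeros with $\alpha$ in this interval and $\theta$ large.*

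*Proof.* By Kronecker's theorem there are $\tau_n\to\infty$ with $\ell^{i\beta\tau_n}\to\omega(\ell)$ for all primes $\ell$. Then $G(s+i\tau_n)\to F_\omega(s)\not\equiv0$ locally uniformly, and Part 1 follows from Hurwitz's theorem.

In Part 2, $|F_\omega(\alpha)|$ is bounded below by compactness, and $F(\alpha+i\theta)=F_\omega(\alpha)$ for $\omega(k)=k^{i\beta\theta}$. □

### B.1. Finite $p$

Fix $p\in[1,\infty)$ and put
$$q=1+\frac p2,\qquad\mu=\frac qp,\qquad\kappa=\frac1\pi\int_0^1\sqrt{1-y^p}\,dy.$$
Let $\psi_j$ be the normalised even eigenfunctions of $-d^2/dx^2+|x|^p$ on $L^2(\mathbb R)$, with eigenvalues $E_j>0$. The Feynman–Kac formula and Brownian scaling give
$$\sum_j\psi_j(0)^2e^{-tE_j}=(4\pi t)^{-1/2}\,\mathbb E\exp\left(-2^{p/2}t^q\|Z\|_p^p\right).$$
Multiply by $t^{-1/2-\mu s}$ and integrate over $t>0$. The integral converges for all $\alpha<0$, since the sum is at most $(4\pi t)^{-1/2}$ and decays exponentially. Hence $\|Z\|_p$ has all negative moments, and $M_p$ is entire. With
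$$\nu_j=\kappa E_j^\mu,\qquad a_j=2\pi\mu\,\psi_j(0)^2E_j^{-1/2},\qquad S(s)=\sum_ja_j\nu_j^s,$$
we obtain
$$M_p(s)=\frac{p}{\sqrt\pi}\,(\sqrt2\,\kappa)^{-s}\,\frac{\Gamma(1/2-\mu s)}{\Gamma(-s/p)}\,S(s),\qquad\alpha<0.\tag{2}$$
Formula (2) continues $S$ holomorphically to $\theta>0$, where it has the same zeros as $M_p$. Since $|M_p(s)|\le M_p(\alpha)$ and $\mu-1/p=1/2$, Stirling's formula shows that
$$S(s)=O(\theta^{c}e^{\pi\theta/4})=O(e^\theta),\qquad\theta\ge1,\tag{3}$$
in every vertical strip, with constants depending on the strip.

We first show that the spectral data can be interpolated holomorphically.

**Lemma 3.** *There are functions $\nu$ and $a$, holomorphic in a sector $\{|\arg z|<\delta_0,\ |z|>N_0\}$ and real on the real axis, with*
$$\nu(z)=z+\tfrac14+O(|z|^{-1}),\qquad a(z)=1+O(|z|^{-1}),$$
*which have the following property. Put $A(z)=a(\nu(z))\nu'(z)/\nu(z)$. Up to finitely many terms, the pairs $(\nu_j,a_j)$ are exactly the pairs $(\nu(n),A(n))$ with $n$ a large integer.*

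*Proof.* For $E>0$ put $\lambda=E^\mu$ and $Q(y)=y^p-1$. The substitution $x=E^{1/p}y$ turns the eigenvalue equation on the positive half-line into
$$f''=\lambda^2Qf.\tag{4}$$
Let $f_0$ be a nonzero real solution that decays at $+\infty$. The Green function at the origin satisfies
$$2E^{1/2}\sum_j\frac{\psi_j(0)^2}{E_j-E}=-\lambda\,\frac{f_0(0)}{f_0'(0)}.\tag{5}$$

*Step 1: a complex solution.* Let $\beta=\pi/q\le2\pi/3$. Since $p\beta=2\pi-2\beta<2\pi$, the function $Q$ has no zeros in $0<\arg y\le\beta$. Continue $Q^{1/4}$ and $\xi(y)=\int_1^yQ^{1/2}$ from $(1,\infty)$ into this sector. Then $\arg Q(0)=\pi$ and $\xi(0)=-i\pi\kappa$.

On the ray $y=re^{i\beta}$, the argument of $Q$ lies between $\pi$ and $p\beta$. Hence $\arg(d\xi/dr)$ lies between $\beta+\pi/2$ and $\pi$. It follows that $\operatorname{Re}(\lambda\xi)$ decreases along the ray for all complex $\lambda$ with $|\arg\lambda|$ small. Moreover, $Q^{-1/4}(Q^{-1/4})''$ is absolutely integrable along the ray, because $p\geq1$.

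The Liouville–Green theorem [16, Chapter 6, Theorem 11.1] now gives a solution $f_+$ of (4) with
$$f_+=Q^{-1/4}e^{\lambda\xi}(1+O(|\lambda|^{-1})),\qquad f_+'=\lambda Q^{1/4}e^{\lambda\xi}(1+O(|\lambda|^{-1})),$$
uniformly on the closed ray, and with relative errors tending to zero at infinity. It is holomorphic in $\lambda$, since its Volterra series converges uniformly. In terms of $u=\kappa\lambda$,
$$f_+'(0)/\lambda=e^{-i\pi(u-1/4)}(1+O(|u|^{-1})),\qquad\lambda f_+(0)/f_+'(0)=-i+O(|u|^{-1}).$$
Splitting a holomorphic function into its symmetric and antisymmetric parts under conjugation, we may write
$$f_+'(0)/\lambda=e^{b_1(u)-i\pi\Phi(u)},\qquad\lambda f_+(0)/f_+'(0)=b_2(u)-ia(u).\tag{6}$$
Here $b_1,b_2,\Phi,a$ are holomorphic in a sector and real on the real axis, and they satisfy $\Phi(u)=u-1/4+O(|u|^{-1})$ and $a(u)=1+O(|u|^{-1})$.

*Step 2: connection with $f_0$.* Let $\lambda$ be real and large, and normalise $f_0\sim Q^{-1/4}e^{-\lambda\xi}$ at $+\infty$. For large $|y|$, the function $\xi\sim y^q/q$ maps a slightly enlarged sector $0\le\arg y\le\beta$ conformally onto a region containing the far part of the upper half-plane. In the variable $\xi$, the function $Q^{1/4}f$ solves an equation with coefficient $\lambda^2+O(|\xi|^{-2})$.

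Join $\xi=+\infty$ to $\xi=it$ via the points $t$ and $t+it$. Join the infinite end of the ray to $it$ by following the ray until $\operatorname{Re}\xi=-t$, and then passing via $-t+it$. Along both paths $\operatorname{Re}\xi$ is monotone and $\int|\xi|^{-2}|d\xi|=O(1/t)$. So at $\xi=it$ the approximations of $f_0$, $f_+$ and their derivatives hold with relative error $O(1/t)$. Letting $t\to\infty$ gives
$$f_0f_+'-f_0'f_+=2\lambda.$$
This Wronskian is real, so on $(0,\infty)$ the solution $\operatorname{Im}f_+$ is a multiple of $f_0$. The multiple is nonzero, because $a(u)\ne0$ in (6).

*Step 3: residues.* By Step 2 and (6), the right-hand side of (5) equals $-b_2(u)-a(u)\cot\pi\Phi(u)$ for large real $u$. As a function of $u$, the left-hand side has its poles at the $\nu_j$, with residues $-\nu_ja_j/\pi$. Hence the large $\nu_j$ are exactly the large solutions of $\Phi(u)\in\mathbb Z$, and $\nu_ja_j=a(\nu_j)/\Phi'(\nu_j)$. By Cauchy's estimates, $\Phi'=1+O(|u|^{-2})$ in a smaller sector. The inverse function $\nu=\Phi^{-1}$ therefore exists in a sector and has the stated properties. □

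The next lemma is the main estimate. Put $\chi(s)=i\,\Gamma(s)(2\pi)^{-s}e^{-i\pi s/2}$. In vertical strips, $|\chi(s)|\asymp\theta^{\alpha-1/2}$ for $\theta\ge1$.

**Lemma 4.** *Let $\Delta(s)=S(s)/\chi(s)-D(s)$.*

1. *$\Delta(s)\to0$ as $\theta\to\infty$, uniformly for $\alpha$ in compact subsets of $(1,\infty)$.*
2. *$T^{-1}\int_1^T|\Delta(\alpha+i\theta)|^2\,d\theta\to0$, uniformly for $\alpha$ in compact subsets of $(1/2,1)$.*

*Proof.* Hurwitz's formula [1, Theorem 12.6] gives
$$\zeta(1-s,\tfrac14)=\chi(s)\left(D(s)-e^{i\pi s}\overline{D(\bar s)}\right).$$
Since $D$ grows polynomially in vertical strips, the second term in the bracket is exponentially small. It therefore suffices to compare $S(s)$ with $\zeta(1-s,1/4)$.

Fix $0<\delta<\min(\delta_0,1)/2$ and a large half-integer $N$, and put $g_s(z)=A(z)\nu(z)^s$. In the sector $|\arg(z-N)|\le\delta$, Cauchy's estimates give
$$\nu'=1+O(|z|^{-2}),\qquad\nu''=O(|z|^{-3}),\qquad A=\frac{1+O(|z|^{-1})}{z+1/4},\qquad A'=O(|z|^{-2}).$$
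Since $\nu$ is real on the real axis, we also have $|\arg\nu(z)|\le\frac32|\operatorname{Im}z|/\operatorname{Re}z$ there.

*Step 1: summation formula.* For $\alpha<0$ and a half-integer $x\ge N$, integrating $g_s(z)\cot\pi z$ gives the Abel–Plana formula
$$\sum_{n>x}g_s(n)=\int_x^\infty g_s(z)\,dz+r_x(s),\qquad r_x(s)=\sum_\pm\int_x^{x+\infty e^{\pm i\delta}}\frac{g_s(z)\,dz}{e^{\mp2\pi iz}-1}.\tag{7}$$
The function $r_x$ is entire. For $\theta\ge0$ and $\alpha$ bounded, its integrand is
$$O\left(|z|^{\alpha-1}\exp\left(\tfrac32\theta\,\frac{|\operatorname{Im}z|}{\operatorname{Re}z}-2\pi|\operatorname{Im}z|\right)\right).$$
Hence $r_N(s)=O(e^\theta)$, and $r_x(s)=O(x^{\alpha-1})$ when $x\ge\theta$.

*Step 2: the integral is bounded.* Put $u_0=\nu(N)$ and
$$I(s)=\int_N^\infty g_s(z)\,dz=\int_{u_0}^\infty a(u)u^{s-1}\,du,\qquad\alpha<0.$$
By (7) and (3), $I$ continues to $\theta\ge1$ and is $O(e^\theta)$ in every vertical strip. We claim that it is bounded there.

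Deform the path into the circular arc from $u_0$ to $u_0e^{i\delta}$, followed by the ray $\arg u=\delta$. The integral over the arc is entire, and it is bounded in strips for $\theta\ge0$. The integral $J(s)$ over the ray therefore continues to $\theta\ge1$. It is $O(e^{-\delta\theta})$ on the line $\alpha=-1$, and $O(e^\theta)$ in $-1\le\alpha\le K$ for every $K$. The function
$$\theta\left(-\delta+(1+\delta)\frac{\alpha+1}{K+1}\right)$$
is harmonic. By the Phragmén–Lindelöf principle it dominates $\log|J|$ in the half-strip, up to an additive constant. On any given strip in $\alpha\geq-1$ it is negative once $K$ is large. This proves the claim.

*Step 3: truncation.* Let $\alpha$ range over a compact subset of $(1/2,\infty)$, let $\theta\in[T,2T]$, and take $x=\lfloor2T\rfloor+3/2$. By (7) and analytic continuation, $S(s)$ differs by a fixed finite sum of exponentials from
$$\sum_{N<n<x}g_s(n)-\int_{u_0}^{\nu(x)}a(u)u^{s-1}\,du+I(s)+r_x(s).$$
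One integration by parts shows that the middle integral is $O(T^{\alpha-1})$. Thus
$$S(s)=\sum_{N<n<x}A(n)\nu(n)^s+O(1+T^{\alpha-1}).\tag{8}$$
The same formula holds for $\zeta(1-s,1/4)$, with $\nu(z)=z+1/4$ and $a=1$. In that case $I(s)=-u_0^s/s$.

*Step 4: comparison.* For $n>T^{4/5}$,
$$A(n)\nu(n)^s=(n+\tfrac14)^{s-1}\left(1+O(n^{-1}+Tn^{-2})\right)=(n+\tfrac14)^{s-1}\left(1+O(T^{-3/5})\right).$$
These terms contribute $O(T^{\alpha-3/5})$ to the difference of the two sums. This quantity and the error in (8) are $o(T^{\alpha-1/2})$. It remains to bound
$$B(s)=\sum_{N<n\le T^{4/5}}A(n)\nu(n)^s,$$
and its Hurwitz counterpart, to which the same estimates apply.

On $[V,2V]$ the phase $\theta\log\nu$ has second derivative of order $T/V^2$. By van der Corput's second derivative test [19, Theorem 5.9], sums of $\nu(n)^{i\theta}$ over subintervals of $[V,2V]$ are $O(T^{1/2}+VT^{-1/2})=O(T^{1/2})$. For $\alpha>1$, partial summation and summation over dyadic $V\le T^{4/5}$ give
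$$B(s)=O(T^{1/2+4(\alpha-1)/5})=o(T^{\alpha-1/2}).$$
This proves Part 1.

The frequencies $\log\nu(n)$ have gaps of order $1/n$. For $1/2<\alpha<1$, the mean value theorem of Montgomery and Vaughan [14] therefore gives
$$\frac1T\int_T^{2T}|B(s)|^2\,d\theta=O\Big(\sum_{n\le T^{4/5}}n^{2\alpha-2}(1+n/T)\Big)=o(T^{2\alpha-1}).$$
Summing over dyadic ranges of $\theta$ proves Part 2. □

We now locate the zeros of the twisted series $D_\omega(s)=\sum_ki^{k-1}\omega(k)k^{-s}$.

**Lemma 5.** *We have $4/3\le\alpha_*\le3/2$. If $1<\alpha<\alpha_*$, then $D_\omega(\alpha)=0$ for some $\omega$. If $\alpha>\alpha_*$, then $D_\omega(\alpha)\ne0$ for all $\omega$.*

*Proof.* Let $\alpha>1$, and put $z_\ell=\omega(\ell)\ell^{-\alpha}$ for primes $\ell$. Divide the twisted version of (1) by $\prod_{\ell>2}(1-z_\ell)^{-1}$. Then $D_\omega(\alpha)=0$ becomes
$$\prod_{\ell\equiv3\ (4)}\frac{1-z_\ell}{1+z_\ell}=H(z_2),\qquad H(z)=-i\,\frac{z(1-2z)}{1-z}.\tag{9}$$
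Let $\mathcal J$ be the set of $\alpha>1$ for which (9) has a solution with $|z_\ell|\le\ell^{-\alpha}$ for all $\ell$. If $\alpha\in\mathcal J$, then clearly $(1,\alpha]\subset\mathcal J$. We claim that for $\alpha\in\mathcal J$ there is a solution with $|z_\ell|=\ell^{-\alpha}$ for all $\ell$.

Let $\Lambda$ be the set of values of $\sum_{\ell\equiv3\,(4)}\log\frac{1-z_\ell}{1+z_\ell}$ for $|z_\ell|\le\ell^{-\alpha}$. It is compact and connected. With $r=2^{-\alpha}$,
$$\max_{|z|\le r}|H(z)|=\frac{r(1+2r)}{1+r}<1.$$
The connected set $e^\Lambda$ meets $H(\{|z|\le r\})$ and contains the point $1$, which lies outside this image. So it meets the boundary of the image. By the open mapping theorem, this boundary is contained in the curve $H(\{|z|=r\})$.

This curve winds once around the origin, so its preimage under the exponential map is connected and unbounded. The preimage meets $\Lambda$, and hence also the boundary of $\Lambda$. At a boundary point of $\Lambda$ all the $|z_\ell|$ are maximal, again by the open mapping theorem. This proves the claim.

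Thus $\alpha\in\mathcal J$ if and only if some $D_\omega$ vanishes at $\alpha$. The left-hand side of (9) has modulus at least
$$v(\alpha)=\prod_{\ell\equiv3\ (4)}\frac{1-\ell^{-\alpha}}{1+\ell^{-\alpha}}=\frac{L(\alpha,\chi_4)}{(1-2^{-\alpha})\zeta(\alpha)},$$
and it takes every value in $[v(\alpha),1]$.

- For $\alpha=3/2$, the bound $L(\alpha,\chi_4)>1-3^{-\alpha}$ and $\zeta(3/2)<2.62$ give $v(\alpha)>0.47$, whereas $|H|<0.45$. So $3/2\notin\mathcal J$.
- For $\alpha=4/3$, the bound $L(\alpha,\chi_4)<1-3^{-\alpha}+5^{-\alpha}$ and $\zeta(4/3)>3.6$ give $v(\alpha)<0.41$. The quadratic equation $H(z)=0.41$ has a root $z\approx-0.077+0.337i$, of modulus less than $0.35<2^{-4/3}$. So $4/3\in\mathcal J$.

Finally, every zero of $D$ with $\alpha>1$ has $\alpha\in\mathcal J$, and Lemma 2 with $G=F=D$ shows that $\sup\mathcal J=\alpha_*$. □

*Proof of Theorem 2.* The bounds on $\gamma_*$ are in Lemma 5. By Lemma 4, we may apply Lemma 2 with $F=D$ and $G=S/\chi$ in the strip $\alpha>1$. Lemma 5 then shows that the real parts of the zeros of $M_p$ are dense in $(1,\alpha_*)$.

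It also shows that the zeros with $\alpha$ in a compact subset of $(\alpha_*,\infty)$ have $\theta$ bounded above. By conjugation $|\theta|$ is bounded, so there are only finitely many of them. With Proposition 1 this proves Part 2.

It remains to prove density in $(1/2,1)$. We use the hybrid joint universality theorem [12, 17] in the following form. Let $\mathcal K$ be a closed disc in the strip $1/2<\alpha<1$, let $f_1,f_2$ be holomorphic and zero-free near $\mathcal K$, and let $\varepsilon>0$. Then the set of $\tau>0$ for which
$$\max_{\mathcal K}|L(s+i\tau,\chi_4)-f_1(s)|<\varepsilon,\qquad\max_{\mathcal K}|\zeta(s+i\tau)-f_2(s)|<\varepsilon,\qquad|2^{-i\tau}-1|<\varepsilon$$
has positive lower density.

Given $\alpha_0\in(1/2,1)$, take $f_2=1$ and $f_1(s)=s-\alpha_0-i2^{-s}(1-2^{1-s})$. Let $\mathcal K$ be centred at $\alpha_0$, with a radius $r$ so small that $f_1$ has no zeros on it. By (1),
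$$\max_{\mathcal K}|D(s+i\tau)-(s-\alpha_0)|<r/2$$
on a set of $\tau$ of positive lower density.

The quantity $\max_{\mathcal K}|\Delta(s+i\tau)|^2$ is bounded by a constant times the area integral of $|\Delta(s+i\tau)|^2$ over a slightly larger disc. By Part 2 of Lemma 4, $\max_{\mathcal K}|\Delta(s+i\tau)|<r/2$ outside a set of $\tau$ of density zero. So both inequalities hold for arbitrarily large $\tau$, and Rouché's theorem gives a zero of $S$ in $\mathcal K+i\tau$. Since $r$ can be arbitrarily small, Part 1 follows. □

### B.2. The discretised maximum

Let $\varphi$ be the standard normal density. For a bounded convex polytope $P\subset\mathbb R^d$ with nonempty interior, let $g_P(x)$ be the standard Gaussian measure of $xP$, $x>0$. This function extends to an entire function of $x$. For $d=0$ we put $g_P=1$. The limit of $g_P(x)$ as $x\to+\infty$ is denoted by $g_P(\infty)$.

**Lemma 6.** *There are finitely many constants $c_l\in\mathbb R$ and $b_l>0$ such that*
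$$g_P(x)=g_P(\infty)+x^{-1}\sum_lc_le^{-b_lx^2}+O(|x|^{-2}),\qquad|\arg x|\le\pi/4,\quad|x|\ge1.$$

*Proof.* We use induction on $d$. For a facet $F$, let $t_F$ be the signed distance from the origin to its hyperplane. Regard $F$ as a polytope in that hyperplane, with origin at the foot of the perpendicular. Differentiation with respect to the dilation gives
$$g_P'(x)=\sum_Ft_F\,\varphi(t_Fx)\,g_F(x).$$
Integrate along the horizontal ray $x+[0,\infty)$, which stays in the sector. On this ray $|\varphi(t_F(x+t))|\le\exp(-t_F^2t\operatorname{Re}x)$. By induction $g_F=g_F(\infty)+O(|x|^{-1})$, so
$$g_P(\infty)-g_P(x)=\sum_{t_F\ne0}t_F\,g_F(\infty)\int_x^{x+\infty}\varphi(t_Fy)\,dy+O(|x|^{-2}).$$
Integration by parts shows that each integral equals $\varphi(t_Fx)/(t_F^2x)+O(|x|^{-3})$. □

Let $\Gamma_0(s)=2^{s/2}\Gamma((s+1)/2)/\sqrt\pi$ be the Mellin transform of the absolute value of a standard normal variable. It has no zeros, and $|\Gamma_0(s)|\asymp\theta^{\alpha/2}e^{-\pi\theta/4}$ as $\theta\to\infty$.

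**Lemma 7.** *For fixed $m\ge2$, as $\theta\to\infty$, locally uniformly in $\alpha>0$,*
$$\frac{m^sM_{\infty,m}(s)}{\Gamma_0(s)}=\sum_{j=1}^{m-1}\big(j(m-j)\big)^{s/2}+o(1).$$

*Proof.* Let $\sigma_j^2=j(m-j)/m^2$. Given $Z(j/m)=x>0$, the values at the other interior grid points form a nondegenerate Gaussian vector. Its covariance does not depend on $x$, and its means are of the form $cx$ with $0<c<1$. The density of $\|Z\|_{\infty,m}$ is therefore
$$\sum_{j=1}^{m-1}2\sigma_j^{-1}\varphi(x/\sigma_j)\,g_{P_j}(x),$$
where each polytope $P_j$ contains the origin in its interior. In particular, $g_{P_j}(\infty)=1$.

Insert the expansion of Lemma 6 into the Mellin integral. The constant $1$ contributes $\sigma_j^s\Gamma_0(s)$. The terms $x^{-1}e^{-b_lx^2}$ contribute $O(|\Gamma(s/2)|)=O(\theta^{-1/2}|\Gamma_0(s)|)$.

Choose $0<\varepsilon<\min(\alpha,1)$. The remainder is holomorphic and $O(|x|^{-1-\varepsilon})$ in the whole sector $|\arg x|\le\pi/4$, including near the origin. After the path is rotated to $\arg x=\pi/4-1/\theta$, its contribution is
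$$O\left(e^{-\pi\theta/4}\int_0^\infty r^{\alpha-1-\varepsilon}e^{-cr^2/\theta}\,dr\right)=O(\theta^{-\varepsilon/2}|\Gamma_0(s)|).\qquad\square$$

*Proof of Theorem 3.* Put $h=m/2$. For integers $h\le j<m$, the numbers $d_j=j(m-j)=h^2-(j-h)^2$ are distinct. Let $w_j=(d_j/h^2)^{\alpha/2}$. Let $e_j=2$ for $j>h$, and $e_j=1$ for $j=h$. By Proposition 1 and Lemmas 2 and 7, it suffices to decide when
$$\Sigma(\omega)=\sum_{h\le j<m}e_jw_j\,\omega(d_j)$$
vanishes for some $\omega$.

*Part 2.* Let $\alpha\ge m^2$ and $j_0=\lceil h\rceil$. Then $w_{j_0+l}/w_{j_0}\le(1-l^2/h^2)^{\alpha/2}\le e^{-2l^2}$. Since $2\sum_{l\ge1}e^{-2l^2}<1$, the first term dominates and $\Sigma(\omega)\ne0$ for all $\omega$. Finiteness follows as in Theorem 2.

*Part 1.* Put $L=h/\sqrt{\max(\alpha,4)}$. We show that $\Sigma$ has a zero whenever $L\ge L_0$ and $m\ge m_0$, for suitable absolute constants with $m_0\geq4L_0$. This proves Part 1 with $C=4L_0^2$.

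We have $w_j\ge e^{-1}$ for $j\le h+L$, and $\sum_je_j^2w_j^2\le12L$ when $L\ge1$. If $\alpha\ge4$, then also $w_j\le\exp(-(j-h)^2/(2L^2))$.

Given $\varepsilon>0$, we construct index sets $\mathcal G\subset\mathcal I$, with $\mathcal G\subset(h,h+L]$, that have two properties for large $L_0$ and $m_0$:

(a) for each $j\in\mathcal G$ there is a prime $\ell_j$ that divides $d_j$ and no other $d_i$, $i\in\mathcal I$;

(b) $\sqrt L+\sum_{i\notin\mathcal I}w_i\le\varepsilon\,\#\mathcal G$.

Suppose first that $L\ge m^{2/3}$. Let $\mathcal I$ contain all indices, and let $\mathcal G$ be the set of primes in $(h,h+L]$. Then (a) holds with $\ell_j=j$. By Ingham's theorem [10], the prime number theorem holds in intervals $(x,x+x^c]$ with $5/8<c\le1$. Hence $\#\mathcal G\ge L/(2\log m)$, which gives (b).

Suppose next that $L<m^{2/3}$, so that $\alpha\ge4$ for large $m$. Fix a large $K$ and let $\mathcal I=\{i:h\le i\le h+KL\}$. Let $\mathcal G$ consist of the integers in $(h,h+L]$ that have a prime factor larger than $2KL$. Such a prime divides only one integer in $[h-KL,h+KL]$, so (a) holds.

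To count $\mathcal G$ we use an argument of Erdős [9]. For each prime $\ell\le2KL$, delete from $(h,h+L]$ one integer divisible by the highest power of $\ell$. The product of the remaining integers outside $\mathcal G$ divides $\lfloor L\rfloor!$, and each of them exceeds $h$. Hence the number of integers of the interval outside $\mathcal G$ is at most
$$\pi(2KL)+\frac{L\log L}{\log h}\le\frac45L$$
for large $L$ and $m$, where $\pi(\cdot)$ counts primes. Thus $\#\mathcal G\ge L/6$. Since $\sum_{i\notin\mathcal I}w_i\le(1+L)e^{-K^2/2}$, property (b) follows by choosing first $K$, and then $L_0$ and $m_0$.

We now choose $\omega$. If its values at the primes are independent and uniform on the unit circle, the variables $\omega(d_i)$ are orthonormal. By (a), we can therefore fix $\omega$ at all primes other than the $\ell_j$ in such a way that
$$\Big|\sum_{i\in\mathcal I\setminus\mathcal G}e_iw_i\,\omega(d_i)\Big|\le\sqrt{12L}.$$
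Again by (a), the arguments of $\omega(d_j)$, $j\in\mathcal G$, can then be set to any real numbers, with $\omega(\ell_j)$ depending continuously on them.

Split $\mathcal G$ into three groups whose total weights $\sum2w_j$ differ by at most $2$ from their mean $\bar w$. Note that $\bar w\ge2\,\#\mathcal G/(3e)$. Give the three groups the arguments $0$, $\phi_1$ and $\phi_2$. By (b),
$$\Sigma(\omega)/\bar w=1+e^{i\phi_1}+e^{i\phi_2}+r(\phi_1,\phi_2),$$
where $r$ is continuous and $|r|=O(\varepsilon)$ with an absolute constant.

The map $(\phi_1,\phi_2)\mapsto1+e^{i\phi_1}+e^{i\phi_2}$ is a local diffeomorphism at its zero $(2\pi/3,-2\pi/3)$. It therefore has a continuous right inverse $\sigma$ on a disc $|z|\le r_0$. Choose $\varepsilon$ so small that $|r|\le r_0$. By Brouwer's theorem, $z\mapsto-r(\sigma(z))$ has a fixed point in this disc, and there $\Sigma(\omega)=0$. □

*Proof of Corollary 1.* If $\gamma\notin\mathcal E_\infty$ and $\|Y\|_\infty\in RV_\gamma$, then $\mathcal R\in RV_\gamma$. Breiman's lemma then applies to all the norms and discretised norms. Together with Theorem 1, this gives Part 1 and one direction of Part 2.

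If the Riemann hypothesis fails, then $M_\infty$ has a zero $s$ with $\alpha\notin\{1/2,1\}$. Take the corresponding $\mathcal R$ from Lemma 1. Then $\|Y\|_\infty\in RV_{1/\alpha}$. But $M_{\infty,2}(s)=2^{-s}\Gamma_0(s)\ne0$, so $\|Y\|_{\infty,2}$ is not heavy-tailed. This completes Part 2.

For Parts 3 and 4, Theorems 2 and 3 provide zeros of $M_p$ and $M_{\infty,m}$, respectively, with $1/\alpha$ dense in the stated intervals. At these zeros $\alpha>1$, so $M_\infty(s)\ne0$. The two parts of Lemma 1 give the assertions. □
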